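# The Space Complexity of Approximating Logistic Loss under Adaptive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the space needed to approximate logistic loss to $\epsilon$-relative error at $Q$ parameter vectors, each of which may depend on the earlier answers. For data in $\mathbb R^d$ with complexity measure at most $\mu$, the answer is
$$\tilde\Theta\Big(\frac{d\mu}{\epsilon^2}\cdot\min\{\sqrt Q,\ d\}\Big)\ \text{bits},$$
provided that $\epsilon$ is below an absolute constant, $d=\Omega(\log(\mu/\epsilon))$, and there are at least $d\mu/\epsilon^2$ data points. Thus $d^2$ adaptive queries already cost as much as a guarantee for all parameter vectors. The lower bound is unconditional and covers every read-only data structure, however it encodes the data. Its proof uses a random walk that either finds a wrong answer or reaches points where the data structure knows the gradient of the loss.

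## 1 Introduction

Fitting a logistic regression model, or studying the uncertainty of the fit, requires evaluating the loss many times. After the labels are absorbed into the rows $x_i^T$ of the data matrix $X\in\mathbb R^{n\times d}$, the loss is
$$\mathcal L(\beta)=\sum_{i=1}^n\ell(x_i^T\beta),\qquad \ell(z)=\ln(1+e^z).$$
When $n$ is large, one would like to replace $X$ by a small data structure whose answers satisfy
$$(1-\epsilon)\mathcal L(\beta)\le\tilde{\mathcal L}(\beta)\le(1+\epsilon)\mathcal L(\beta).\tag{1}$$
The possible savings depend on the following quantity.

**Definition 1** (Complexity measure [20]). For $X$ of full column rank, let
$$\mu(X)=\sup_{\beta\ne0}\frac{\|(X\beta)^+\|_1}{\|(X\beta)^-\|_1},$$
where the superscripts denote positive and negative parts.

Dexter, Drineas and Khanna [6] proved space lower bounds for arbitrary data structures satisfying (1). They distinguish the *for-each* guarantee, in which $\beta$ is fixed in advance, from the *for-all* guarantee. An optimizer or a Markov chain needs something in between. It visits a limited number of points, but it chooses each one after seeing the previous answers.

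Linear regression shows why this matters. A random projection with $O(\epsilon^{-2})$ rows preserves the loss at one fixed point, but adaptive queries can learn the projection and defeat it [10]. Such attacks use the linearity of the sketch, so they leave open whether another encoding would resist. We ask how many bits are needed for $Q$ adaptive queries when the encoding is unrestricted.

**Definition 2** (Adaptive guarantee). A *data structure of size $S$* stores $S$ bits computed from $X$ and a secret random string. The string is free of charge. To answer a query, the data structure reads the stored bits and the string, and may toss fresh coins. It retains nothing from one query to the next.

An *analyst* knows $X$ and chooses each query after seeing the earlier answers. The data structure is *$Q$-adaptive* if, for every $X$ with $\mu(X)\le\mu$ and every analyst making at most $Q$ queries, all answers satisfy (1) with probability at least $2/3$.

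As in [6], running time is unrestricted. The case $Q=1$ is the for-each guarantee.

### 1.1 Our contributions

- We prove that every $Q$-adaptive data structure needs $\tilde\Omega(d\mu\epsilon^{-2}\min\{\sqrt Q,d\})$ bits (Theorem 1). To our knowledge, no lower bound growing with $Q$ was known for this problem.
- We give a data structure matching this bound in all four parameters (Theorem 2). For $Q\ll d^2$, it saves a factor of about $d/\sqrt Q$ over storing the best known coreset.
- We extend the lower bound to $\ell_1$-subspace sketches. We also show that a for-each data structure with reproducible answers needs as much space as a for-all one (Corollaries 1 and 2).

The main step is a lower bound for adaptively estimating inner products with stored vectors (Lemma 2), which does not involve logistic loss.

### 1.2 Related work

Coresets parameterized by $\mu$ were introduced in [20] and improved in [17, 23]. Munteanu and Omlor [18] achieve $\tilde O(d\mu/\epsilon^2)$ rows, and hence $\tilde O(d^2\mu/\epsilon^2)$ bits. The lower bounds of [6] are $\tilde\Omega(d/\epsilon^2)$ and $\tilde\Omega(d\mu)$ bits. The first builds on the subspace sketch bound of Li, Wang and Woodruff [16]. Li [15] recently proved that for-all $\ell_1$-subspace sketches need $\tilde\Omega(d^2/\epsilon^2)$ bits, using a decoder that makes exponentially many queries. Our hard matrix uses Hadamard transforms as in [15, 16], and the mirrored rows of [6].

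Differential privacy converts a for-each guarantee into an adaptive one with overhead $\tilde O(\sqrt Q)$ [11, 3, 5]. This overhead is known to be necessary in several other settings:

- for the number of samples in adaptive data analysis [22];
- for linear sketches of the $\ell_2$ norm [1];
- for a specially designed streaming problem [13];
- for the space of efficient mechanisms, under cryptographic assumptions [7].

Those results allow the responder to keep state between queries, which ours does not. Ours restricts neither the encoding nor the running time, and concerns a standard loss function.

### 1.3 Notation

Throughout, $X$ has full column rank and integer entries of $O(\log n)$ bits, and $\mu\ge1$ is an integer. The ReLU loss is $\mathcal R(\beta;X)=\|(X\beta)^+\|_1$. We write $\|\cdot\|$ for the Euclidean norm, and $g,g'$ for independent standard Gaussian vectors. For functions, $\|\cdot\|_2$ is the Gaussian $L^2$ norm. Relative entropy $\mathrm{KL}$ and mutual information $I$ are in nats. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in $n,d,\mu$ and $1/\epsilon$.

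## 2 Space complexity lower bounds

The analyst knows the data, so it can see the error in each answer and move in a direction that tends to increase it. If the answers remain accurate, the error cannot keep increasing, so its smoothed gradient must be small along most of the path. At those points, the gradient of the answers is close to the gradient of the true loss.

We will build a matrix for which these gradients reveal the data. The path itself reveals very little, so the information must come from the stored bits. Standard tools are stated in Appendix A, and proofs omitted from the main text are in Appendix B.

### 2.1 A walk that increases the error

Consider an oracle that takes $y\in\mathbb R^m$ and returns a random value $e\in[-1,1]$. Given all earlier calls, the law of $e$ depends only on $y$. Let $h(y)$ be its mean. For $Q\ge2$, put
$$\eta=(2Q)^{-1/2},\qquad s_t=\sqrt{1-t\eta^2},\qquad D=\lceil\log_2Q\rceil .$$

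**Lemma 1.** Let $0<\lambda\le\sqrt Q/(2D)$. There is a procedure, the same for every oracle, that makes $Q$ calls and generates points $b_0=0,b_1,\dots,b_Q$ with the following properties.

1. Given the past, call $t$ (for $0\le t<Q$) is made at a point with law $N(b_t,s_t^2I)$.
2. The vectors $v_t=\mathbb E_g[g\,h(b_t+s_tg)]$ satisfy $\frac1Q\sum_{t<Q}\mathbb E\|v_t\|^2\le5/\lambda$.
3. The path has relative entropy at most $5\lambda+1$ with respect to the walk with independent $N(0,\eta^2I)$ steps.

The procedure uses one-point gradient estimates, as in [9]. Its analysis is a discrete form of the relation between drift and entropy in [14]. A plain gradient estimate would also leak the higher-degree components of $h$ into the path, so we filter those out.

*Proof.* Put $a=\lambda/\sqrt Q\le1/(2D)$. By Fact 1, there is a random pair $(\theta,\kappa)\in[-\frac12,\frac12]\times[-1,1]$ such that $\mathbb E[\kappa\theta]=a$ and $\mathbb E[\kappa\theta^k]=0$ for every other $k\in\{0,\dots,D\}$.

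At step $t$, draw fresh $\theta,\kappa,g,g'$ and call the oracle at
$$b_t+s_t\big(\theta g+\sqrt{1-\theta^2}\,g'\big).$$
On receiving $e$, set $b_{t+1}=b_t+\eta g$ with probability $(1+\kappa e)/2$, and $b_{t+1}=b_t-\eta g$ otherwise. Property 1 is immediate.

Condition on the past. Let $\phi(x)=h(b_t+s_tx)$ have Hermite decomposition $\sum_k\phi_k$, so that $\phi_1(x)=\langle v_t,x\rangle$. By Fact 2,
$$\mathbb E[\kappa e\mid g]=\sum_k\mathbb E[\kappa\theta^k]\,\phi_k(g).$$
Let $\psi$ be the odd part of this function. The normalized step $(b_{t+1}-b_t)/\eta$ has density $1+\psi$ with respect to the standard Gaussian measure. Since $\|\phi\|_2\le1$ and $|\theta|\le\frac12$,
$$\psi=a\phi_1+\psi',\qquad\|\psi'\|_2\le2^{-D}\le1/Q,\tag{2}$$
where $\psi'$ contains only degrees above $D$.

Define the potential $\Phi_t(b)=\mathbb E_g\,h(b+s_tg)\in[-1,1]$. Since $s_t^2=s_{t+1}^2+\eta^2$, Fact 2 gives
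$$\Phi_{t+1}(b_t+\eta x)=\sum_k(\eta/s_t)^k\phi_k(x).$$
Integrating against $1+\psi$ and using (2), we obtain
$$\mathbb E[\Phi_{t+1}(b_{t+1})\mid\text{past}]\ \ge\ \Phi_t(b_t)+a\eta\|v_t\|^2-1/Q .$$
Summing over $t$ gives $a\eta\sum_t\mathbb E\|v_t\|^2\le3$. As $a\eta=\lambda/(\sqrt2\,Q)$, property 2 follows.

The relative entropy of step $t$ is at most its $\chi^2$-divergence, which is $\|\psi\|_2^2\le a^2\|v_t\|^2+Q^{-2}$. The chain rule and property 2 give property 3. ∎

### 2.2 A lower bound for inner products

The following problem takes the place of the `INDEX` problem in [6]. Fix $\delta=10^{-5}$ and an orthogonal $K\times K$ matrix $U$.

In the `LOOKUP` problem, the input $G$ is uniform in $\{-1,1\}^{K\times m}$, and $T_1,\dots,T_K$ are the rows of $UG$. A query is a pair $(u,y)$ with $u\in[K]$ and $\|y\|\le3\sqrt m$. An answer is *valid* if it is within $\delta m$ of $\langle T_u,y\rangle$.

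**Lemma 2.** Let $m$ exceed a sufficiently large absolute constant, and let $Q\ge m^2\log_2^2m$. Suppose that a data structure of size $S$, against every analyst who knows $G$ and makes at most $Q$ queries, gives only valid answers with probability at least $0.65$. The probability includes the choice of $G$. Then $S\ge Km/100$.

*Proof.* We may take $Q=\lceil m^2\log_2^2m\rceil$. Let $Z$ consist of the stored bits and the secret string, so that $I(G;Z)\le S\ln2$.

**The attack.** Fix $u$ and define an oracle as follows. If $\|y\|\le3\sqrt m$, ask $(u,y)$, receive an answer $A$, and return $(A-\langle T_u,y\rangle)/(\delta m)$ truncated to $[-1,1]$. Otherwise ask nothing and return $0$. Given $(G,Z)$, this is an oracle in the sense of Section 2.1. The analyst runs Lemma 1 on it with $\lambda=\delta m$, which is at most $\sqrt Q/(2D)$.

Let $p_t$ be the conditional probability, given $G$, $Z$ and the past, that call $t$ produces an invalid answer. Splitting according to the first invalid answer gives
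$$\sum_{t<Q}\mathbb E\big[p_t\,\mathbf 1\{\text{no invalid answer before call }t\}\big]\le1.\tag{3}$$
Now choose $t$ uniformly from $\{0,\dots,Q-1\}$. We claim that, with probability at least $1/2$,
$$p_t\le\frac\delta m,\qquad \delta m\|v_t\|\le\frac{\sqrt m}{20},\qquad\|b_t\|\le\sqrt m,\qquad\frac{\sqrt m}2\le\|T_u\|\le2\sqrt m.\tag{4}$$

- By (3), the first condition holds with probability at least $0.65-m/(\delta Q)\ge0.64$.
- By property 2 and Markov's inequality, the second fails with probability at most $2000\delta=0.02$.
- Under the Gaussian walk, the third fails with probability at most $\Pr[\chi^2_m>2m]\le e^{-m/7}$. By property 3 and Fact 3, it fails under our walk with probability at most $7(5\delta m+2)/m\le0.01$.
- The quantity $\|T_u\|^2$ is a sum of $m$ independent terms of mean $1$ and variance at most $2$. So the fourth fails with probability at most $0.01$.

This proves the claim.

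**Decoding.** For $\|y\|\le3\sqrt m$, let $F(y)$ be the mean, over the fresh coins, of the answer to $(u,y)$ truncated to $[-7m,7m]$. Put $F(y)=0$ elsewhere. The function $F$ is determined by $Z$. Hence
$$\hat T_u=\mathbb E_g[g\,F(b_t+s_tg)]$$
is determined by $Z$ and $Y_u=(t,b_t)$.

Assume (4), and write $F(y)=\langle T_u,y\rangle+\delta m\,h(y)+\rho(y)$. Inside the ball of radius $3\sqrt m$, a valid answer contributes nothing to $\rho$, and an invalid one contributes at most $14m$ in absolute value. Outside the ball, $\rho(y)=-\langle T_u,y\rangle$. The point $b_t+s_tg$ lies outside only if $\|g\|>2\sqrt m$, which has probability at most $e^{-m/2}$. Therefore
$$\|\rho(b_t+s_t\,\cdot)\|_2\le14m\sqrt{p_t}+o(1)\le\sqrt m/20 .$$
By Bessel's inequality,
$$\|\hat T_u-s_tT_u\|\le\delta m\|v_t\|+\|\rho(b_t+s_t\,\cdot)\|_2\le\sqrt m/10 .$$
Let $W_u=\hat T_u/\|\hat T_u\|$, with $W_u=0$ if $\hat T_u=0$. Since $s_t\ge1/\sqrt2$, condition (4) implies $\langle T_u,W_u\rangle\ge\sqrt m/3$. Thus
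$$\mathbb E|\langle T_u,W_u\rangle|\ge\sqrt m/6.\tag{5}$$

**Counting information.** Run this experiment for every $u$, independently given $(G,Z)$, and let $Y=(Y_1,\dots,Y_K)$. The runs need not succeed together, because (5) concerns each run separately. By property 3,
$$I(G;Z,Y)\le S\ln2+K(5\delta m+1).$$
Fix vectors $w_u$ of norm at most $1$, and fix a choice of signs. Then $\sum_u\pm\langle T_u,w_u\rangle$ is a linear form in the entries of $G$ whose squared coefficients sum to at most $K$. Summing over the $2^K$ choices of signs gives
$$\ln\mathbb E\exp\Big(\tau\sum_u|\langle T_u,w_u\rangle|\Big)\le K\ln2+\tau^2K/2\qquad(\tau>0).$$
Apply Fact 3 to the joint law of $G$ and $(Z,Y)$ and to the product of their marginals, with $\tau=\sqrt m/6$. Together with (5), this yields
$$Km/36\le I(G;Z,Y)+K\ln2+Km/72 .$$
Hence $S\ln2\ge K(m/72-5\delta m-2)\ge Km/100$. ∎

### 2.3 An $\tilde\Omega(d\mu\epsilon^{-2}\min\{\sqrt Q,d\})$ lower bound

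We next encode `LOOKUP` in a logistic regression problem. Up to logarithmic factors, the number $K$ of vectors that fit does not depend on their length $m$. We can therefore choose $m$ to suit the number of queries.

**Lemma 3.** There are absolute constants $\epsilon_0,C>0$ with the following property. Let $\epsilon\le\epsilon_0$, $d\ge C\log(\mu/\epsilon)$, $n\ge d\mu/\epsilon^2$ and $1\le m\le d/10$. For some $K=\tilde\Omega(d\mu/\epsilon^2)$ and some orthogonal $U$, each $G$ can be mapped to an $n\times d$ matrix $X$ with $\mu(X)\le\mu$ so that the following holds.

For at least 99% of the inputs $G$, every `LOOKUP` query can be answered validly from any $\epsilon$-relative error approximation to $\mathcal L$ at one point. Neither the point nor the conversion of the answer depends on $G$.

**Theorem 1.** There are absolute constants $\epsilon_0,C>0$ such that, if $\epsilon\le\epsilon_0$, $d\ge C\log(\mu/\epsilon)$ and $n\ge d\mu/\epsilon^2$, then every $Q$-adaptive data structure for logistic loss has size
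$$\tilde\Omega\Big(\frac{d\mu}{\epsilon^2}\min\{\sqrt Q,d\}\Big).$$

*Proof.* First let $Q\ge Q_0$, a large absolute constant, and put
$$m=\big\lfloor\min\{d/10,\ \sqrt Q/\log_2Q\}\big\rfloor=\tilde\Omega(\min\{\sqrt Q,d\}).$$
By Lemma 3, the data structure answers $Q$ adaptive `LOOKUP` queries with probability at least $0.99\cdot\frac23>0.65$. If $C$ and $Q_0$ are large enough, Lemma 2 applies and gives $S\ge Km/100$.

Now let $Q<Q_0$. The data structure has the for-each guarantee, and the median of $O(1)$ copies raises its success probability to $0.9$. Lemma 5 below then gives a $Q_0$-adaptive data structure with error $2\epsilon$ and size $\tilde O(S)$. The first case applies to it after halving $\epsilon_0$. ∎

**Corollary 1.** Under the hypotheses of Theorem 1 with $\mu=1$ and $Q\ge Q_0$, approximating $\|X\beta\|_1$ to $\epsilon$-relative error at $Q$ adaptive queries requires $\tilde\Omega(d\epsilon^{-2}\min\{\sqrt Q,d\})$ bits.

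*Proof.* The proof of Lemma 3 uses $\mathcal L$ only to approximate $\mathcal R(\beta;X)$. When $\mu=1$, the nonzero rows of that matrix come in opposite pairs, so $\mathcal R(\beta;X)=\|X\beta\|_1/2$. ∎

Call a data structure *pseudodeterministic* if, for each $X$ and $\beta$, there is one value satisfying (1) that it returns with probability at least $2/3$.

**Corollary 2.** Under the hypotheses of Theorem 1, a pseudodeterministic data structure needs $\tilde\Omega(d^2\mu/\epsilon^2)$ bits.

*Proof.* Let $Q=d^2$. The majority answer of $O(\log d)$ independent copies differs from the distinguished value with probability at most $1/(3Q)$. Once the analyst's coins are fixed, the queries it would ask on receiving the distinguished values are fixed as well. A union bound over these queries shows that the copies form a $Q$-adaptive data structure. Now apply Theorem 1. ∎

## 3 A matching data structure

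We first handle one query. The construction uses nested subsamples, as in [12, 2], with a telescoping sum that cancels the bias from estimating individual margins. We assume $n\ge\mu/\epsilon^2$, since otherwise we can afford to store $X$.

**Lemma 4.** There is a data structure of size $\tilde O(d\mu/\epsilon^2)$ that satisfies (1) at each fixed $\beta$ with probability at least $0.9$.

The next lemma is a version of the known transformation of [11, 3, 5]. We include a proof, following the information-theoretic approach of [8, 4], to confirm that it keeps no state between queries.

**Lemma 5.** Suppose that a data structure satisfies (1) at each fixed $\beta$ with probability at least $0.9$. Then $O(\sqrt Q\log(nQ))$ independent copies yield a $Q$-adaptive data structure with error $2\epsilon$.

**Theorem 2.** For $\epsilon<1/4$, there is a $Q$-adaptive data structure for logistic loss of size
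$$\tilde O\Big(\frac{d\mu}{\epsilon^2}\min\{\sqrt Q,d\}\Big).$$

*Proof.* If $Q\le d^2$, combine Lemmas 4 and 5 with accuracy $\epsilon/2$. Otherwise store the coreset of Fact 4. ∎

## 4 Future work

Theorem 1 does not cover data structures that update their memory after a query, even if they only keep a counter. The potential in Lemma 1 requires the same function $h$ at every step. It would be interesting to know whether learning from past queries can save space.

Our analyst also uses $Q$ rounds of adaptivity. The space needed when queries arrive in a few large batches remains open, as does the space needed to support a particular optimizer that does not know the data.

## A Preliminaries

**Fact 1** (Bernstein's inequality for polynomials). If $p$ has degree at most $D$, then $|p'(0)|\le2D\max_{|x|\le1/2}|p(x)|$.

By the Hahn–Banach and Riesz theorems, there is therefore a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation $\|\nu\|\le2D$, with $\int p\,d\nu=p'(0)$ for all such $p$. The pair used in Lemma 1 is $\theta\sim|\nu|/\|\nu\|$ and $\kappa=a\|\nu\|\frac{d\nu}{d|\nu|}(\theta)$.

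**Fact 2** (Mehler's formula). If $\phi=\sum_k\phi_k$ is the orthogonal decomposition of a Gaussian square-integrable function by Hermite degree, then for $|\theta|\le1$,
$$\mathbb E_g\,\phi\big(\theta x+\sqrt{1-\theta^2}\,g\big)=\sum_k\theta^k\phi_k(x).$$

**Fact 3** (Donsker–Varadhan). For distributions $P,P_0$ and bounded $f$,
$$\mathbb E_Pf\le\mathrm{KL}(P\|P_0)+\ln\mathbb E_{P_0}e^f.$$
In particular, $P(E)\le(\mathrm{KL}(P\|P_0)+\ln2)/\ln(1/P_0(E))$ for every event $E$.

**Fact 4** ([18, Theorem 1.6]). If $\mu(X)\le\mu$ and $\epsilon<3/10$, then some weighted subset of $\tilde O(d\mu/\epsilon^2)$ rows satisfies (1) for all $\beta$. After rounding the weights, it occupies $\tilde O(d^2\mu/\epsilon^2)$ bits.

**Fact 5** (cf. [19]). If $\mu(X)\le\mu$, then $\|X\beta\|_1\le2\mu\,\mathcal R(\beta;X)$ and $\mathcal L(\beta)\ge n\ln2/\mu$.

The first inequality follows from Definition 1. For the second, use $\ell(z)\ge pz+H(p)$ for $p\in[0,1]$, where $H$ is the binary entropy. Take $p=1/2$ when $z\ge0$ and $p=1/(2\mu)$ otherwise. The linear terms have a nonnegative sum, and $H(p)\ge\ln2/\mu$ by concavity.

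## B Proofs

### Proof of Lemma 3

**Parameters.** Put
$$\Gamma=\Big\lceil\min\Big\{\sqrt m,\ 6\sqrt{\ln(400d\mu/\epsilon^2)}\Big\}\Big\rceil,\qquad r=\Big\lfloor\log_2\frac1{\epsilon^2\ln^6(1/\epsilon)}\Big\rfloor .$$
Let $k\ge1$ be the power of two with $2m<k\Gamma^2\le4m$, and let $N=k2^r$. Let $q\ge0$ be the largest integer with $2^q(q+1)\le\mu$.

We build a block-diagonal matrix $B$ with $\lfloor d/d_0\rfloor$ blocks, each having $d_0=1+q+k+r+m\le d$ columns. Any remaining columns are zero. Each block uses its own $2^qN$ rows of $G$. Thus
$$K=\lfloor d/d_0\rfloor\,2^qk2^r=\tilde\Omega(d\mu/\epsilon^2),\qquad K\le d\mu2^r .$$

**A property of $G$.** We claim that, with probability at least $0.99$, the rows of $G$ satisfy
$$\sum_{u=1}^K\big(|\langle G_u,y\rangle|-\Gamma\big)^+\le8m/\Gamma\qquad\text{for all }\|y\|\le1.\tag{6}$$
If $\Gamma\ge\sqrt m$, the left side is zero. Otherwise, its supremum is the maximum of $\|\sum_{u\in J}\pm G_u\|-\Gamma|J|$ over signed subsets $J$.

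For a fixed signed subset of size $s$, Hoeffding's inequality and a $\frac12$-net of the sphere give
$$\Pr\Big[\Big\|\sum_{u\in J}\pm G_u\Big\|>2\tau\Big]\le5^me^{-\tau^2/(2s)}.$$
Take $\tau^2=2s(2m+s\ln(400K))$. There are at most $(2K)^s$ signed subsets of size $s$, so the total failure probability is at most $\sum_{s\ge1}200^{-s}<0.01$. Moreover, $2\tau\le4\sqrt{sm}+\Gamma s/2$, and $4\sqrt{sm}-\Gamma s/2\le8m/\Gamma$. This proves (6).

**The matrix.** Write the variables of one block as
$$(\beta_0,\alpha,\xi,\zeta,y)\in\mathbb R\times\mathbb R^q\times\mathbb R^k\times\mathbb R^r\times\mathbb R^m .$$
Constant terms below are coefficients of $\beta_0$. Index the block's rows of $G$ by triples $(a,j,w)\in\{0,1\}^q\times\{0,1\}^{\log_2k}\times\{0,1\}^r$. Let
$$\Delta_a(\alpha)=\sum_l\big(a_l+(1-2a_l)\alpha_l\big),$$
which is the Hamming distance from $a$ when $\alpha$ is binary.

Set $c_0=1$, $c_i=2(-1)^i$ for $1\le i\le r+1$, and $c_{r+2}=(-1)^r$. Then
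$$\sum_{i=0}^\sigma c_i=(-1)^\sigma\quad(0\le\sigma\le r+1),\qquad\sum_{i=0}^{r+2}c_i=0.\tag{7}$$
For each $(a,j,w)$ and each $0\le i\le r+2$, the block has a row representing the linear form
$$\Gamma\Big(4\big(\xi_j+\langle w,\zeta\rangle-i\big)+2-4(r+2)\Delta_a(\alpha)\Big)+c_i\langle G_{a,j,w},y\rangle .$$
We call the first summand its *offset*.

Form $X$ by stacking $\mu B$, $-B$, $I_d$ and $-I_d$. For small $\epsilon_0$, this uses $2K(r+3)+2d\le d\mu/\epsilon^2$ rows, and we pad with zero rows. The matrix has full column rank and integer entries of $O(\log n)$ bits. Pairing each row with its negative multiple shows that $\mu(X)\le\mu$. Also,
$$\mathcal R(\beta;X)=(\mu+1)\mathcal R(\beta;B)-\mathbf 1^TB\beta+\|\beta\|_1,\tag{8}$$
and $\mathbf 1^TB\beta$ does not depend on $G$, by (7).

**The queries.** An address $u$ consists of a block and a triple $(a^*,j^*,w^*)$. Using that block's rows of $G$, define
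$$T_u=N^{-1/2}\sum_{j,w}(-1)^{\langle j,j^*\rangle+\langle w,w^*\rangle}G_{a^*,j,w}.$$
The corresponding matrix $U$ is a direct sum of normalized Hadamard matrices, so it is orthogonal.

Given $u$ and $\|y\|\le1$, let $\beta$ vanish outside the chosen block. Inside it, use $y$ and set
$$\beta_0=1,\qquad\alpha=a^*,\qquad\xi_j=\langle j,j^*\rangle\bmod2,\qquad\zeta=w^*.$$
Every offset in the block has absolute value at least $2\Gamma$. It is positive exactly when $a=a^*$ and $i\le\xi_j+\langle w,w^*\rangle$.

For an offset $o$ and any real $z$,
$$0\le(o+z)^+-\mathbf 1\{o>0\}(o+z)\le(|z|-|o|)^+.$$
Summing over the rows and using (6) and (7), we obtain
$$\mathcal R(\beta;B)=C_u+\sqrt N\,\langle T_u,y\rangle+O(rm/\Gamma).\tag{9}$$
Here $C_u=O(r^2N\Gamma)$ is the sum of the positive offsets, which does not depend on $G$.

**Accuracy.** By (6), $\sqrt N|\langle T_u,y\rangle|\le N\Gamma+8m/\Gamma=O(N\Gamma)$. Our choice of parameters also gives
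$$|\mathbf 1^TB\beta|+\|\beta\|_1=O\big(2^q(q+1)r^2N\Gamma\big)=O(\mu r^2N\Gamma).$$
Hence $\mathcal R(\beta;X)=O(\mu r^2N\Gamma)$.

We query the logistic loss at $n\beta$. Since $0\le\mathcal L(n\beta)/n-\mathcal R(\beta;X)\le\ln2$, equations (8) and (9) turn an $\epsilon$-relative error answer into an estimate of $\langle T_u,y\rangle$ with error
$$O\Big(\frac{\epsilon r^2N\Gamma+rm/\Gamma+1}{\sqrt N}\Big)=O\big(\epsilon r^22^{r/2}+r2^{-r/2}\big)\sqrt m .$$
The coefficient of $\sqrt m$ tends to zero with $\epsilon$, so it is at most $\delta/3$ for small $\epsilon_0$. To answer a `LOOKUP` query $(u,y')$, use $y=y'/(3\sqrt m)$ and multiply the estimate by $3\sqrt m$. The error is at most $\delta m$. ∎

### Proof of Lemma 4

Write $z=X\beta$ and $R=\|z^+\|_1$, so that $\mathcal L(\beta)=R+\sum_i\ell(-|z_i|)$. We estimate the two terms separately.

**The bounded term.** Each $\ell(-|z_i|)$ lies in $[0,\ln2]$. A uniform sample of $s$ rows gives an unbiased estimate of their sum. By Fact 5, its variance is at most $n\ln2\cdot\mathcal L(\beta)/s\le\mu\mathcal L(\beta)^2/s$. So $s=O(\mu/\epsilon^2)$ rows give error at most $\epsilon\mathcal L(\beta)/4$ with probability $0.98$.

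**The ReLU term.** Let $J$ be a sufficiently large multiple of $\log n$. Form sets $[n]=S_0\supseteq S_1\supseteq\dots\supseteq S_J$ by keeping each element independently with probability $1/2$ at each level. Draw independent signs $\sigma_{i,l}$ for $i\le n$ and $l\le J$. Store the $O(J^2)$ vectors $\sum_{i\in S_j}\sigma_{i,l}x_i$, which take $\tilde O(d)$ bits.

For all $i$ and $j$, define
$$\nu_{i,j}=\min_l\ \sigma_{i,l}\sum_{i'\in S_j\setminus\{i\}}\sigma_{i',l}z_{i'},\qquad M_{i,j}=\sum_{i'\in S_j\setminus\{i\}}|z_{i'}| .$$
These are independent of which sets contain $i$, and $|\nu_{i,j}|\le M_{i,j}$. When $i\in S_j$, the stored vectors and $\beta$ determine $z_i+\nu_{i,j}$. Put $f_{i,j}=(z_i+\nu_{i,j})^+$ and $f_{i,-1}=0$. The estimator is
$$E=\sum_{j=0}^JE_j,\qquad E_j=2^j\sum_{i\in S_j}(f_{i,j}-f_{i,j-1}).$$

By symmetry, $\Pr[\nu_{i,j}>0]\le2^{-J}$. In the analysis we may therefore replace $\nu_{i,j}$ by $\min\{\nu_{i,j},0\}$. With probability $0.99$, this changes none of the repetitions used below. After the replacement,
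$$0\le z_i^+-f_{i,j}\le\min\{z_i^+,M_{i,j}\}.\tag{10}$$
By independence, the expectation telescopes:
$$\mathbb EE=\sum_i\mathbb Ef_{i,J}\in\big[R-n2^{-J}\|z\|_1,\ R\big].$$
By Fact 5, the bias is at most $\epsilon R/8$.

We have $0\le E_0\le R$. For $j\ge1$, (10) gives $|E_j|\le2^j\sum_{i\in S_{j-1}}\min\{z_i^+,M_{i,j-1}\}$. Expand the square. Bound each diagonal term by $z_i^+M_{i,j-1}$, and each off-diagonal term by $z_i^+z_{i'}^+$. This gives
$$\mathbb EE_j^2\le4^j\cdot4^{-(j-1)}\big(R\|z\|_1+R^2\big)\le16\mu R^2 .$$
So $\mathbb EE^2\le16(J+1)^2\mu R^2$. The average of $O(J^2\mu/\epsilon^2)$ independent repetitions is therefore within $\epsilon R/4$ of $R$ with probability $0.98$. Adding the two estimates proves the lemma. ∎

*Remark.* The free random string can be removed by Newman's argument [21]. The ReLU estimator is positively homogeneous and $\mathrm{poly}(n)$-Lipschitz in $z$. The other estimator is linear in $(\ell(-|z_i|))_i\in[0,1]^n$. Accuracy thus needs to be checked only on nets of size $2^{\mathrm{poly}(n)}$. By Hoeffding's inequality, a fixed list of $\mathrm{poly}(n)$ strings preserves all success probabilities on these nets to within $0.01$. We store a random index into that list.

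### Proof of Lemma 5

Moving the query coins into the secret string, we may assume that each copy answers deterministically. Let $Z_1,\dots,Z_k$ be independent copies.

**The query algorithm.** Since $\det(X^TX)\ge1$, the least singular value of $X$ is at least $n^{-O(d)}$. By Fact 5, $\mathcal L(\beta)/(1+\|\beta\|)$ lies in a known interval $[n^{-O(d)},n^{O(1)}]$. We run binary search on a geometric grid of ratio $1+\epsilon$ covering the possible values of $\mathcal L(\beta)$. This takes $O(\log n)$ comparisons of the form "is the estimate at least $\tau$?"

Each comparison is decided by a majority of $O(\log(nQ))$ votes. A vote picks a uniformly random copy and reports that copy's answer, flipped with probability $1/3$. Over all queries there are $V=O(Q\log^2(nQ))$ votes.

**Correctness.** Call an outcome *wrong* if a fresh copy would give it with probability at most $0.1$. If no outcome is wrong, the search ends at a grid point $\tau$ with
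$$\tau\le(1+\epsilon)\mathcal L(\beta)\qquad\text{and}\qquad(1+\epsilon)\tau\ge(1-\epsilon)\mathcal L(\beta).$$
Such a point has relative error at most $2\epsilon$. By Hoeffding's inequality, with probability $0.9$ every outcome agrees with at least $0.4k$ of the copies.

Fix the analyst's coins, and let $\Pi$ be the sequence of votes. Given the copies and the earlier votes, each vote is $1$ with a probability in $[\frac13,\frac23]$. Replacing one copy changes this probability by at most $1/(3k)$. The two laws of $\Pi$ therefore have relative entropy at most $V/(2k^2)$. Since the copies are independent,
$$I(Z_1,\dots,Z_k;\Pi)\le\sum_iI(Z_i;\Pi\mid Z_{-i})\le V/(2k).$$

The sequence $\Pi$ determines the first wrong outcome, if there is one. Consider the event that this outcome exists and agrees with at least $0.4k$ copies. If $\Pi$ were independent of the copies, the event would have probability at most $e^{-0.18k}$. By Fact 3, its true probability is at most
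$$\frac{V/(2k)+\ln2}{0.18k},$$
which is at most $0.1$ for some $k=O(\sqrt V)$. Hence, with probability at least $0.8$, no outcome is wrong. ∎
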